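\documentclass[journal,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\rmin}{\rho_{min}}

\begin{document}

\title{Multi-User Computation Offloading with Bounded Integer Weights Converges in Linear Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile-edge cloud computing, each of $N$ users either computes locally or offloads over one of several shared wireless channels. Chen, Jiao, Li and Fu proposed an algorithm for this game in which a randomly chosen dissatisfied user plays a best response in each slot. They proved a convergence bound quadratic in $N$ for integer parameters, but observed almost linear growth in simulations. We prove a linear bound for the same algorithm under uniform selection. If the users' received powers, or weights, are integers between $Q_{min}\geq1$ and $Q_{max}$, it reaches a Nash equilibrium in $O(NQ_{max}^{2}/Q_{min})$ expected slots, for any interference thresholds, number of channels and initial profile. We then show that a power of $Q_{max}$ is unavoidable: for every $\epsilon\in(0,1/2)$, there are single-channel instances with $Q_{max}=2^{\Theta(N)}$ that take at least $Q_{max}^{1/2-\epsilon}$ slots with probability at least $1-\epsilon$. Finally, we give a priority rule under which the algorithm, started with all users computing locally, needs at most $N(N+1)/2$ slots for arbitrary positive real weights.
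\end{abstract}

\section{Introduction}

A mobile device can save time and energy by sending a demanding task to a cloud at the edge of the radio access network. The saving depends on the uplink rate, which falls as more devices transmit on the same channel. The devices must therefore settle who offloads, and on which channel, before any task is sent. The time spent on this agreement adds to the delay of every task.

Chen, Jiao, Li and Fu \cite{chen} modeled the problem as a game among $N$ users on $M$ channels. User $n$ has a weight $Q_{n}$, which is its received power, and a threshold $T_{n}$, which is the most interference under which offloading pays off. They showed that the game has a potential, and they let one randomly selected dissatisfied user play a best response in each decision slot. For non-negative integer parameters, their convergence theorem \cite[Theorem 3]{chen} bounds the number $C$ of slots by
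\begin{equation}
C\leq\frac{Q_{max}^{2}}{2Q_{min}}N^{2}+\frac{Q_{max}T_{max}}{Q_{min}}N,\label{eq:old}
\end{equation}
where the subscripts denote extremes over the users. Their simulations show an average that is almost linear in $N$. This leaves two questions: 1) is the expected convergence time linear in $N$ on every instance with bounded integer weights? 2) does the dependence on the weights come from the analysis or from the algorithm?

We answer both. The difficulty is that a user who returns to local computing can lower the minimum channel load. This destroys the monotonicity on which the classical analysis of load balancing rests \cite{evendar}. Our results are as follows.
\begin{itemize}
\item \emph{Linear Convergence Time}: Under the hypotheses of (\ref{eq:old}), the algorithm of \cite{chen} with uniform selection satisfies
\[
\mathbb{E}[C]\leq N+208\frac{Q_{max}}{Q_{min}}\sum_{n}Q_{n}\leq209\frac{Q_{max}^{2}}{Q_{min}}N
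\]
from every initial profile (Theorem \ref{thm:main}). This saves a factor of order $N$ and removes $T_{max}$. With the constants doubled, the thresholds may be arbitrary reals. For real weights we obtain a corresponding bound for approximate equilibria.
\item \emph{Limits of Random Selection}: Individual runs can have quadratic length even with unit weights (Proposition \ref{prop:run}). Moreover, with one channel and exponentially large integer weights, the algorithm can need $Q_{max}^{1/2-\epsilon}=2^{\Omega(N)}$ slots with probability at least $1-\epsilon$ (Theorem \ref{thm:lower}). The factor $Q_{max}^{2}$ therefore cannot be replaced by any power below $1/2$.
\item \emph{Priority-Based Selection}: If the cloud selects by a simple priority, and all users initially compute locally, an exact equilibrium is reached within $N(N+1)/2$ slots for all positive real weights and real thresholds (Theorem \ref{thm:priority}).
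\end{itemize}

Sections \ref{sec:model} and \ref{sec:game} describe the model and the game. Section \ref{sec:alg} proves the linear bound, and Section \ref{sec:perf} proves the lower bounds. Section \ref{sec:ext} treats priority-based selection. Section \ref{sec:related} reviews related work, and Section \ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

We use the model of \cite{chen}. Each user $n\in\mathcal{N}=\{1,\dots,N\}$ makes a decision $a_{n}\in\{0,1,\dots,M\}$. The user is \emph{local} if $a_{n}=0$, and otherwise it \emph{offloads} on channel $a_{n}$. We write $\ba=(a_{1},\dots,a_{N})$.

\subsection{Communication Model}

The weight $Q_{n}>0$ is the product of the transmission power and the channel gain of user $n$. Channel $m$ has \emph{load} $\rho_{m}=\sum_{n:a_{n}=m}Q_{n}$. A user $n$ on this channel receives interference $\mu=\rho_{m}-Q_{n}$ and obtains the rate
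\[
r_{n}(\mu)=w\log_{2}\left(1+\frac{Q_{n}}{\varpi_{0}+\mu}\right),
\]
where $w$ is the bandwidth and $\varpi_{0}$ is the noise power. For a set $\mathcal{X}$ of users, let $Q(\mathcal{X})=\sum_{n\in\mathcal{X}}Q_{n}$. Throughout,
\[
W=Q_{max},\qquad S=Q(\mathcal{N}),\qquad\rmin=\min_{m}\rho_{m}.
\]

\subsection{Computation Model}

Local computing has a fixed overhead $K_{n}^{m}$ in time and energy. Offloading has overhead $K_{n}^{c}(\mu)=\kappa_{n}/r_{n}(\mu)+\kappa_{n}'$, with constants $\kappa_{n}>0$ and $\kappa_{n}'\geq0$. The threshold $T_{n}$ is defined by $K_{n}^{c}(T_{n})=K_{n}^{m}$. If $K_{n}^{c}(0)>K_{n}^{m}$, we set $T_{n}=-1$. Every non-negative threshold arises from a suitable $K_{n}^{m}$.

We only use that $K_{n}^{c}$ is continuous, strictly increasing and unbounded. All our results thus also hold for the wireless contention model of \cite{chen}, in which $Q_{n}$ is a contention weight and $r_{n}(\mu)$ is proportional to $Q_{n}/(Q_{n}+\mu)$.

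\section{Multi-User Computation Offloading Game}\label{sec:game}

\subsection{Game Formulation}

Each user minimizes its own overhead. A profile is a \emph{Nash equilibrium} if no user can lower its overhead by changing only its own decision. It is convenient to measure all overheads in units of interference.

\begin{definition}
The \textbf{level} of user $n$ is $\ell_{n}=T_{n}$ if it is local, and $\ell_{n}=\rho_{a_{n}}-Q_{n}$ if it offloads. Its \textbf{target} is $\tau_{n}=\min\{T_{n},\rmin\}$.
\end{definition}

\begin{lemma}\label{lem:br}
User $n$ can lower its overhead if and only if $\ell_{n}>\tau_{n}$. In that case its best responses are the decisions that give it level $\tau_{n}$. Every offloading user has $\ell_{n}\geq\rmin-W$.
\end{lemma}
\begin{proof}
A user prefers one decision to another exactly when it gives a lower level. Local computing gives level $T_{n}$, and a channel $m\neq a_{n}$ gives level $\rho_{m}$. For an offloading user we have $\rho_{a_{n}}>\ell_{n}$, so including $\rho_{a_{n}}$ in the minimum adds no improving option. Finally, $\rho_{a_{n}}-Q_{n}\geq\rmin-W$.
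\end{proof}

An improving best response is called an \emph{update}. It is an \emph{entry} if a local user joins a least loaded channel, a \emph{migration} if an offloading user moves to a least loaded channel, and an \emph{exit} if an offloading user becomes local. An exiting user has $T_{n}\leq\rmin$.

\subsection{Structural Properties}

For a continuously differentiable convex function $f$, let
\[
\Phi_{f}(\ba)=\sum_{m=1}^{M}f(\rho_{m})+\sum_{n:a_{n}=0}\left[f(T_{n}+Q_{n})-f(T_{n})\right].
\]
The choice $f(x)=x^{2}/2$ gives the potential of \cite{chen}, up to an additive constant. We will use the Huber function $H_{h}$ \cite{huber}, defined by $H_{h}(0)=0$ and
\[
H_{h}'(x)=\max\{-h,\min\{x,h\}\}.
\]

\begin{lemma}\label{lem:pot}
An update by user $n$ lowers $\Phi_{f}$ by
\begin{equation}
\int_{\tau_{n}}^{\ell_{n}}\left[f'(x+Q_{n})-f'(x)\right]dx\geq0.\label{eq:drop}
\end{equation}
If $f(x)=H_{h}(x-r)$ with $h\geq W$, the decrease is at least $Q_{n}$ times the length of
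\[
[\tau_{n},\ell_{n}]\cap[r-h,r+h-W],
\]
and any two values of $\Phi_{f}$ differ by at most $2hS$.
\end{lemma}
\begin{proof}
Deleting user $n$ from the game lowers $\Phi_{f}$ by $f(\ell_{n}+Q_{n})-f(\ell_{n})$, whether it is local or not. Reinserting it at level $\tau_{n}$ raises $\Phi_{f}$ by $f(\tau_{n}+Q_{n})-f(\tau_{n})$. This gives (\ref{eq:drop}). For the Huber function, the integrand equals $Q_{n}$ on $[r-h,r+h-W]$. Also, $|f'|\leq h$ implies $|\Phi_{f}-Mf(0)|\leq hS$.
\end{proof}

We call $[r-h,r+h-W]$ the \emph{window} of the potential. Taking $f(x)=x^{2}/2$ in (\ref{eq:drop}) recovers the fact, proved in \cite{chen}, that every sequence of updates is finite. The range of that potential can be quadratic in $N$. A Huber potential has linear range, but it may fail to register updates far from its window.

\section{Distributed Computation Offloading Algorithm}\label{sec:alg}

\subsection{Algorithm Design}

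Each decision slot of the algorithm in \cite{chen} has two stages.

(1) \textbf{Measurement}: the base-station announces the channel loads, from which each user computes $\ell_{n}$ and $\tau_{n}$.

(2) \textbf{Update}: each user with $\ell_{n}>\tau_{n}$ sends a request. The cloud draws one requester at random, and that user updates. The algorithm stops when nobody requests.

We take the draw to be uniform. Each requester breaks ties among its best responses before the draw, by any rule, which may depend on the past. The convergence time $C$ is the number of slots that contain an update. In \cite{chen} all users are initially local, but in this section the initial profile is arbitrary.

To cover real weights as well, we consider the algorithm \emph{with margin} $\delta\in(0,W]$, in which user $n$ requests exactly when $\ell_{n}-\tau_{n}\geq\delta$. It stops when no user can lower its level by $\delta$. For integer parameters, margin $1$ gives the original algorithm.

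\subsection{Convergence Analysis}

Fix a margin $\delta\in(0,W]$. Let $z$ be the smallest $y\geq0$ with $Q(\{n:T_{n}>y\})\leq My$. The minimum exists by right-continuity. Taking a limit from the left when $z>0$, we obtain
\begin{equation}
Q(\{n:T_{n}>z\})\leq Mz\leq Q(\{n:T_{n}\geq z\}).\label{eq:z}
\end{equation}
Thus $z$ is the load that the channels would have at equilibrium if users were divisible. An exit with $T_{n}\leq z$ or an entry with $T_{n}>z$ is called \emph{corrective}.

At a given profile $\ba$, let $\mathcal{U}$ be the set of requesters. Let $\mathcal{U}_{en}$, $\mathcal{U}_{mi}$, $\mathcal{U}_{ex}$ and $\mathcal{U}_{co}$ consist of those whose update is an entry, a migration, an exit and corrective, respectively. Write $\ba^{n}$ for the profile after the update of $n\in\mathcal{U}$. For a function $\Psi$ of the profile, put
\[
D\Psi=\sum_{n\in\mathcal{U}}\left[\Psi(\ba)-\Psi(\ba^{n})\right].
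\]
The expected decrease of $\Psi$ in the next slot is $D\Psi/|\mathcal{U}|$.

Let $\Phi_{1}$ and $\Phi_{2}$ be the potentials of $H_{2W}(x-z)$ and $H_{9W}(x-z)$. Their windows are $[z-2W,z+W]$ and $[z-9W,z+8W]$. We first control entries and exits when $\rmin$ is far from $z$.

\begin{lemma}\label{lem:flow}
If $\rmin\leq z-2W$, then $WQ(\mathcal{U}_{ex})\leq D\Phi_{1}$. If $\rmin\geq z+2W$, then $WQ(\mathcal{U}_{en})\leq D\Phi_{1}$. In both cases, $WQ(\mathcal{U}_{co})\leq2D\Phi_{1}$.
\end{lemma}
\begin{proof}
Suppose that $\rmin\leq z-2W$. Let $\mathcal{X}=\{n:\ell_{n}\geq z-W\}$ and $\mathcal{A}=\{n:T_{n}\geq z\}$. Each $n\in\mathcal{X}$ has $\tau_{n}\leq z-2W$. It therefore requests, and its update lowers $\Phi_{1}$ by at least $WQ_{n}$. Hence $WQ(\mathcal{X})\leq D\Phi_{1}$.

The sets $\mathcal{A}$ and $\mathcal{U}_{ex}$ are disjoint. Every user in $(\mathcal{A}\cup\mathcal{U}_{ex})\setminus\mathcal{X}$ offloads, on a channel of load $\ell_{n}+Q_{n}<z$. By (\ref{eq:z}),
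\[
Q(\mathcal{A})+Q(\mathcal{U}_{ex})-Q(\mathcal{X})\leq Mz\leq Q(\mathcal{A}).
\]
Thus $Q(\mathcal{U}_{ex})\leq Q(\mathcal{X})$. Since $\mathcal{U}_{co}\subseteq\mathcal{U}_{ex}\cup\mathcal{X}$, both claims for this case follow.

Suppose that $\rmin\geq z+2W$. Now let $\mathcal{X}$ be the set of offloading users with $T_{n}\leq z$, and let $\mathcal{A}=\{n:T_{n}>z\}$. Each $n\in\mathcal{X}$ has $\ell_{n}\geq z+W$ and $\tau_{n}\leq z$, so again $WQ(\mathcal{X})\leq D\Phi_{1}$. The users in $\mathcal{U}_{en}$ are local members of $\mathcal{A}$. By (\ref{eq:z}),
\[
Q(\mathcal{A})\leq Mz\leq\sum_{m}\rho_{m}\leq Q(\mathcal{X})+Q(\mathcal{A})-Q(\mathcal{U}_{en}).
\]
Thus $Q(\mathcal{U}_{en})\leq Q(\mathcal{X})$, and $\mathcal{U}_{co}\subseteq\mathcal{U}_{en}\cup\mathcal{X}$ completes the proof.
\end{proof}

To count migrations far from $z$, we let the window follow the loads. Define $G=G^{-}+G^{+}$, where
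\begin{align*}
G^{-}(\ba) & =\min_{r\leq z-7W}\sum_{m}\left[H_{4W}(\rho_{m}-r)-4W\rho_{m}\right],\\
G^{+}(\ba) & =\min_{r\geq z+7W}\sum_{m}\left[H_{4W}(\rho_{m}-r)+4W\rho_{m}\right].
\end{align*}
As functions of $\rho_{m}$, the summands of $G^{-}$ have slopes in $[-8W,0]$, and those of $G^{+}$ have slopes in $[0,8W]$. Comparison with the all-local profile shows that each of $G^{-}$ and $G^{+}$ takes values in an interval of length $8WS$. An update can increase these functions, so we record the decreases separately:
\[
P=\sum_{n\in\mathcal{U}}\sum_{\sigma\in\{-,+\}}\max\{0,G^{\sigma}(\ba)-G^{\sigma}(\ba^{n})\}.
\]

\begin{lemma}\label{lem:mig}
At every profile, $P\leq DG+8D\Phi_{1}$. If $|\rmin-z|\geq7W$, then also
\[
\delta Q(\mathcal{U}_{mi})\leq3P+3D\Phi_{1}.
\]
\end{lemma}
\begin{proof}
A migration preserves the total load and the set of local users. By Lemma \ref{lem:pot}, applied for each $r$, it increases neither $G^{-}$ nor $G^{+}$. By the signs of the slopes, an entry does not increase $G^{-}$ and an exit does not increase $G^{+}$.

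An exit increases $G^{-}$ by at most $8WQ_{n}$. For every admissible $r$, the summands of $G^{-}$ are constant on $\rho_{m}\geq z-3W$. An increase thus requires $\ell_{n}<z-3W$, and hence $\rmin<z-2W$. Likewise, an entry increases $G^{+}$ by at most $8WQ_{n}$. The summands of $G^{+}$ are constant on $\rho_{m}\leq z+3W$, so an increase requires $\rmin>z+2W$. The two conditions exclude each other. By Lemma \ref{lem:flow}, the increases sum to at most $8D\Phi_{1}$, which is the first claim.

For the second claim, let $\sigma$ be the sign of $\rmin-z$, and let $r$ attain the minimum in $G^{\sigma}(\ba)$. The convex function $e(y)=\sum_{m}H_{4W}(\rho_{m}-y)$ is strictly decreasing for $y\leq\rmin$, and $\rmin$ is admissible in the definition of $G^{\sigma}$. Hence $r\geq\rmin$. If $\sigma=-$, all values below $r$ are admissible, so $e'(r)\leq0$. If $\sigma=+$, then $r$ is an unconstrained minimizer, so $e'(r)=0$. In both cases,
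\begin{equation}
\sum_{m}H_{4W}'(\rho_{m}-r)\geq0.\label{eq:foc}
\end{equation}
An update lowers $G^{\sigma}$ at least as much as it lowers the defining sum at this fixed $r$. For migrations, Lemma \ref{lem:pot} applies to that sum with window $[r-4W,r+3W]$. There are two cases.

1) $\rmin\geq r-4W$. For each migration, $[\tau_{n},\ell_{n}]$ contains $[\rmin,\rmin+\delta]$, which lies in the window. Hence $\delta Q(\mathcal{U}_{mi})\leq P$.

2) $\rmin<r-4W$. Suppose that exactly $k$ channels have load at least $r-2W$, and let $\mathcal{Y}$ be the set of users on them. By (\ref{eq:foc}), $4Wk-2W(M-k)\geq0$, so $k\geq M/3$. These are the $k$ most loaded channels, so they carry at least a third of the total load. Therefore $Q(\mathcal{U}_{mi})\leq3Q(\mathcal{Y})$.

Each $n\in\mathcal{Y}$ has $\ell_{n}\geq r-3W$ and $\tau_{n}<r-4W$, so it requests. If its update is a migration, it lowers $G^{\sigma}$ by at least $WQ_{n}$. The same holds for an exit when $\sigma=+$, because the summands of $G^{+}$ have slope at least $W$ above $r-3W$. When $\sigma=-$, the exits satisfy $WQ(\mathcal{U}_{ex})\leq D\Phi_{1}$ by Lemma \ref{lem:flow}. Hence $WQ(\mathcal{Y})\leq P+D\Phi_{1}$, and the claim follows from $\delta\leq W$.
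\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For any number of channels and any initial profile, the bound
\begin{equation}
\mathbb{E}[C]\leq\bar{C}\triangleq N+\frac{208\,Q_{max}}{\delta\,Q_{min}}\sum_{n\in\mathcal{N}}Q_{n}\label{eq:main}
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item for the original algorithm with integer weights and integer thresholds, taking $\delta=1$;
\item for the original algorithm with integer weights and real thresholds, taking $\delta=1/2$;
\item for the algorithm with margin $\delta\in(0,Q_{max}]$, with real weights and real thresholds.
\end{enumerate}
Moreover, $\Pr(C>k\lceil2\bar{C}\rceil)\leq2^{-k}$ for every integer $k\geq1$. In cases 1) and 2), the final profile is an exact Nash equilibrium.
\end{theorem}
\begin{proof}
We start with case 3). Let
\[
\Psi=31\Phi_{1}+2\Phi_{2}+3G.
\]
Any two values of $\Psi$ differ by at most
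\[
(31\cdot4+2\cdot18+3\cdot16)WS=208WS.
\]
By the first claim of Lemma \ref{lem:mig},
\[
D\Psi\geq7D\Phi_{1}+2D\Phi_{2}+3P,
\]
and the three terms on the right are non-negative. We claim that at every profile
\begin{equation}
\delta\left[Q(\mathcal{U}_{mi})+2Q(\mathcal{U}_{co})\right]\leq D\Psi.\label{eq:drift}
\end{equation}
If $|\rmin-z|\geq7W$, Lemmas \ref{lem:flow} and \ref{lem:mig} bound the left side by $3P+7D\Phi_{1}$. Otherwise, consider any requester $n$. The interval $[\tau_{n},\ell_{n}]$ has length at least $\delta$. By Lemma \ref{lem:br} it meets
\[
[\rmin-W,\rmin]\subseteq[z-8W,z+7W].
\]
A part of it of length at least $\delta$ therefore lies in the window of $\Phi_{2}$. So $\delta Q(\mathcal{U})\leq D\Phi_{2}$, and the left side of (\ref{eq:drift}) is at most $2D\Phi_{2}$. This proves (\ref{eq:drift}).

Let $c_{t}$ be $1$ if slot $t$ contains a migration, $2$ if it contains a corrective update, and $0$ otherwise. Divide (\ref{eq:drift}) by $|\mathcal{U}|$. Conditionally on the past and on the tie-breaking, the expected decrease of $\Psi$ in slot $t$ is then at least $\delta Q_{min}$ times the expectation of $c_{t}$. No profile repeats, so the number of slots is bounded. Summing over the slots gives
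\[
\mathbb{E}\sum_{t}c_{t}\leq\frac{208WS}{\delta Q_{min}}.
\]
The entries and exits of a fixed user alternate, and exactly one of these two kinds is corrective for that user. It thus makes at most one more update of the other kind than of the corrective kind. Hence $C\leq N+\sum_{t}c_{t}$, which proves (\ref{eq:main}).

Case 1) is case 3) with $\delta=1$. In case 2), replace each non-integer $T_{n}$ by $\lfloor T_{n}\rfloor+1/2$. All loads and interferences are integers, so no preference of any user changes. Every positive value of $\ell_{n}-\tau_{n}$ is now at least $1/2$, so case 3) applies.

Finally, by Markov's inequality, the algorithm stops within $\lceil2\bar{C}\rceil$ slots with probability at least $1/2$, from any profile and after any history. Applying this $k$ times gives the tail bound.
\end{proof}

The proof compares the requests that are present at the same time. An update may make no measurable progress, but the total weight of the migrations and corrective updates on offer is paid for by the requests that do. Uniform selection turns this comparison into a bound on the expected time.

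We have not optimized the constant. As stated, the bound in case 1) is at most (\ref{eq:old}) whenever $N\geq418$. For equal weights, such as equal sharing in the contention model, rescaling and case 2) give $\mathbb{E}[C]\leq417N$ for arbitrary thresholds.

\section{Performance Analysis}\label{sec:perf}

We next ask how far Theorem \ref{thm:main} can be improved. Linear growth in $N$ is necessary: if all users start local and all thresholds exceed $S$, every user must update. We show that the randomness and a power of $Q_{max}$ are necessary too. In this section there is one channel, with load $\rho$, and all users are initially local. A local user requests if and only if $\rho<T_{n}$. An offloading user requests if and only if $\rho>T_{n}+Q_{n}$.

\subsection{Metric I: Length of the Longest Run}

\begin{proposition}\label{prop:run}
For every $N$ divisible by $6$, there is an instance with unit weights and positive integer thresholds on which some run has more than $N^{2}/9$ updates.
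\end{proposition}
\begin{proof}
Let $k=N/3$. Users $1,\dots,2k$ have $T_{n}=n$. The other $k$ users, called anchors, have threshold $3k$. For $j=0,2,\dots,k-2$, suppose that $j$ anchors and no other users offload. Users $j+1,\dots,j+k$ can enter in this order, since user $n$ finds load $n-1$. Two more anchors can then enter. Now users $j+k,\dots,j+1$ can exit in this order, since user $n$ receives interference $n+1$. This gives $(k/2)(2k+2)>k^{2}$ updates.
\end{proof}

\subsection{Metric II: Length of a Typical Run}

We build an instance from tiers of users at geometrically growing scales, such that one run of a tier restarts the tier below it many times. Fix integers $g\geq10$, $d\geq4g$ and $L\geq1$, and set
\begin{gather*}
A=64gd,\qquad R=gA,\qquad J=R(2A+3),\\
B=16J+2,\qquad s_{k}=2B^{k},\qquad\theta_{k}=-\tfrac{5}{2}s_{k-1},\\
\rho^{*}=3s_{0}+(2A+4)\sum_{k=1}^{L}s_{k}.
\end{gather*}
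Each tier $k\in\{1,\dots,L\}$ has three types of users:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccc}
\hline
type & number & weight & threshold\\
\hline
$\alpha$ & $A$ & $2s_{k}$ & $\rho^{*}+\theta_{k}$\\
$\beta$ & $1$ & $s_{k}$ & $\rho^{*}+\theta_{k}$\\
$\gamma$ & $J$ & $4s_{k}$ & $\rho^{*}-\frac{7}{2}s_{k}$\\
\hline
\end{tabular}
\end{center}
All weights and thresholds are positive integers. Let $\alpha_{k}$, $\beta_{k}$ and $\gamma_{k}$ count the offloading users of each type in tier $k$. Put $u_{0}=-3$ and
\[
u_{k}=2\alpha_{k}+\beta_{k}+4\gamma_{k}-2A-4,\qquad1\leq k\leq L.
\]
Then $x\triangleq\rho-\rho^{*}=\sum_{k=0}^{L}u_{k}s_{k}$. In tier $k$:
\begin{itemize}
\item a local $\alpha$- or $\beta$-user requests if and only if $x<\theta_{k}$, and an offloading one if and only if $x>\theta_{k}+Q_{n}$;
\item a local $\gamma$-user requests if and only if $x<-\frac{7}{2}s_{k}$, and an offloading one if and only if $x>\frac{1}{2}s_{k}$.
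\end{itemize}
Since $|u_{j}|\leq4J$ for all $j$, we have
\begin{equation}
\sum_{j<k}|u_{j}|s_{j}\leq\frac{4J}{B-1}s_{k}<\frac{s_{k}}{4}.\label{eq:digits}
\end{equation}
Call tier $k$ \emph{exposed} if $u_{j}=0$ for all $j>k$.

\begin{lemma}\label{lem:rules}
Let tier $k\geq1$ be exposed.
\begin{enumerate}
\item If $u_{k}\geq-2$, then some user requests, but no user of a higher tier does.
\item If $u_{k}\geq1$, only offloading users request. If $u_{k}\geq3$, all offloading users of tier $k$ request.
\item If $u_{k}=-2$, the requesters of tier $k$ are exactly its local $\alpha$- and $\beta$-users. In lower tiers, exactly the local users request.
\item If $u_{k}=0$, then either tier $k$ has no requester, or its requesters are exactly its local $\alpha$- and $\beta$-users.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:digits}), $|x-u_{k}s_{k}|<s_{k}/4$. If $u_{k}\geq-2$ and $j>k$, then $\theta_{j}<-\frac{9}{4}s_{k}<x<s_{j}/4$, so tier $j$ has no requester. The number $\theta_{k}$, and all values with which lower tiers compare $x$, have absolute value below $s_{k}/4$. Parts 2)--4) now follow from the request rules.

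It remains to find a requester in part 1). Let $j\leq k$ be the largest index with $u_{j}\neq0$. If $u_{j}\geq1$, then $\gamma_{j}\geq1$ and $x>\frac{3}{4}s_{j}$, so a $\gamma$-user requests. If $u_{j}\in\{-1,-2\}$, then some $\alpha$- or $\beta$-user of tier $j$ is local, since otherwise $u_{j}=4\gamma_{j}-3$. That user requests because $x<-\frac{3}{4}s_{j}$. If $u_{j}\leq-3$, then $j<k$ and $u_{j+1}=0$. By parity, the $\beta$-user of tier $j+1$ is local. It requests because $x<-\frac{11}{4}s_{j}<\theta_{j+1}$.
\end{proof}

Every run is finite. By part 1), an exposed tier $k$ therefore stays exposed, and makes further updates, until $u_{k}\leq-3$. Let $C_{k}$ be the number of slots until this first happens. A profile in which tier $k$ is exposed is \emph{$k$-fresh} if $u_{k}\in\{0,-2\}$ and $\alpha_{k}\leq A/2$. It is \emph{$k$-flooded} if $\gamma_{k}\geq R$.

\begin{lemma}\label{lem:rec}
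From a $k$-fresh profile, $\Pr(C_{k}\geq d^{k-1})\geq1-2/g$. From a $k$-flooded profile, $\Pr(C_{k}\geq d^{k-1})\geq1/2$.
\end{lemma}
\begin{proof}
Users belong to tier $k$ unless stated otherwise. We first show that a $k$-flooded profile leads, with probability at least $1-3/g$, to a $k$-fresh one before $u_{k}\leq-3$.

While $\gamma_{k}\geq A/2+2$, we have $u_{k}\geq4$. By part 2) of Lemma \ref{lem:rules}, the updates of tier $k$ in this period are exits, which follow an initial segment of a uniformly random ordering of its offloading users. Call an $\alpha$- or $\beta$-user \emph{late} if at most $A/2+1$ of the $\gamma$-users follow it in this ordering. A given user is late with probability at most $(A/2+2)/(R+1)\leq1/g$. By Markov's inequality and a union bound, with probability at least $1-3/g$ the $\beta$-user is not late and at most $A/2$ of the $\alpha$-users are late.

All offloading $\alpha$- and $\beta$-users that are not late exit while $\gamma_{k}\geq A/2+2$. On the above event we thus reach a profile with $\alpha_{k}\leq A/2$ in which $u_{k}\geq4$ is even. Further exits lower $u_{k}$ by $2$ or $4$ until it lies in $\{0,-2\}$, and the profile is then $k$-fresh. Since $5/g\leq1/2$, the first claim for tier $k$ implies the second.

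We prove the first claim by induction. It is trivial for $k=1$. Let $k\geq2$ and start from a $k$-fresh profile, where the $\beta$-user is local by parity. We describe the run up to the entry of the $\beta$-user. If $u_{k}=-2$, the next update of tier $k$ is an entry, and an $\alpha$-entry gives $u_{k}=0$. From $u_{k}=0$ the run proceeds in \emph{rounds} of four steps.

(i) The next update of tier $k$ is the entry of a uniformly chosen local $\alpha$- or $\beta$-user. An $\alpha$-entry gives $u_{k}=2$ and $x<\theta_{k}+2s_{k}$.

(ii) While $u_{k}=2$, only exits occur, so $x$ stays below $\theta_{k}+2s_{k}$ and no $\alpha$-user requests. The next update of tier $k$ is thus a $\gamma$-exit, which gives $u_{k}=-2$.

(iii) The next update of tier $k$ is again the entry of a uniformly chosen local $\alpha$- or $\beta$-user. An $\alpha$-entry restores $u_{k}=0$.

(iv) If the profile is now $(k-1)$-flooded, the round continues until $u_{k-1}\leq-3$, with no update in tier $k$. Otherwise the round ends at once.

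During step (iii), no $\gamma$-user of tier $k-1$ exits. As long as $\gamma_{k-1}<R$, at least $J-R$ of these users request, against at most $A+1$ users of tier $k$. Hence step (iii) ends before $\gamma_{k-1}\geq R$ with probability at most
\[
\frac{R(A+1)}{J-R}=\frac{1}{2}.
\]

Call a round \emph{good} if step (iv) lasts at least $d^{k-2}$ slots. Once the $\beta$-user enters, declare the current round and all later rounds good. By the last estimate and the induction hypothesis, each round is good with conditional probability at least $1/4$, given the past. The number of good rounds among the first $8d$ therefore dominates a binomial variable with parameters $8d$ and $1/4$. By the Chernoff bound, it is below $d$ with probability at most $e^{-d/4}\leq1/g$.

These rounds and the possible initial entry involve at most $16d+1$ entries in tier $k$. At each of them, at least $A/2-16d\geq17gd$ of the $\alpha$-users are local. The $\beta$-user is thus chosen at one of them with probability at most $1/g$. So with probability at least $1-2/g$, all $8d$ rounds take place as described and at least $d$ of them last $d^{k-2}$ slots or more. Then $C_{k}\geq d^{k-1}$.
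\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1/2)$. For every sufficiently large $N$, there is a single-channel instance with $N$ users, positive integer weights, non-negative integer thresholds and $Q_{max}=2^{\Theta(N)}$ on which the original algorithm, started with all users local, satisfies
\[
\Pr\left(C\geq Q_{max}^{1/2-\epsilon}\right)\geq1-\epsilon.
\]
The constants in $\Theta(N)$ depend only on $\epsilon$.
\end{theorem}
\begin{proof}
Choose $g\geq\max\{10,3/\epsilon\}$. Since $B\leq2^{18}g^{3}d^{2}$, we can fix $d\geq4g$ with $d>B^{1/2-\epsilon}$. Take $L=\lfloor N/(A+J+1)\rfloor$ tiers. Give the remaining users weight $1$ and threshold $0$, so that they never request. Then $Q_{max}=8B^{L}=2^{\Theta(N)}$.

Tier $L$ is always exposed, and initially $u_{L}=-2A-4$. While $u_{L}\leq-4$, we have $x<-\frac{15}{4}s_{L}$, so the requesters of tier $L$ are exactly its local users. Its first $A/2+1$ updates are therefore all $\gamma$-entries, except with probability at most
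\[
\frac{(A/2+1)(A+1)}{J-A/2}\leq\frac{1}{g}.
\]
After these entries $u_{L}=0$ and $\alpha_{L}=0$, so the profile is $L$-fresh. By Lemma \ref{lem:rec}, $C\geq d^{L-1}$ with probability at least $1-3/g\geq1-\epsilon$. For large $L$ we have $d^{L-1}\geq(8B^{L})^{1/2-\epsilon}$.
\end{proof}

The $\beta$-users are the key to the construction. Parity keeps a tier from coming to rest before its $\beta$-user has entered, and uniform selection takes many rounds to find that user. Theorem \ref{thm:lower} rules out every bound of the form $\mathbb{E}[C]\leq\mathrm{poly}(N)\,Q_{max}^{c}$ with $c<1/2$. It also rules out every bound polynomial in the binary length of the weights and thresholds.

\section{Extension to Priority-Based Selection}\label{sec:ext}

The dependence on the weights disappears if the cloud replaces the random draw by the following \emph{priority rule}. If some offloading user requests, select one such user with the largest $Q_{n}$. Otherwise, select a requester with the largest $T_{n}+Q_{n}$. A request then carries one bit and one number, and the cloud keeps no state between slots. Moving the heaviest user first is a known rule for load balancing \cite{evendar,feldmann}. We combine it with an order of entries that prevents exits.

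\begin{theorem}\label{thm:priority}
For all positive real weights and real thresholds, the algorithm with the priority rule, started with all users local, reaches a Nash equilibrium within $N(N+1)/2$ slots.
\end{theorem}
\begin{proof}
Phase $k$ consists of the $k$th entry and all later updates before the next entry. We first show, by induction on the slots, that no user ever requests an exit.

Suppose that no exit has occurred so far. A migration leaves both of its channels with load above the previous minimum and below the previous load of its origin. Hence $\rmin$ has never decreased. A local user that requests in some slot has therefore requested in all earlier slots, so users have entered in non-increasing order of $T_{n}+Q_{n}$. Let $n$ be the user whose entry opened the current phase, and let $h$ be the load of its channel just after that entry. Every offloading user $i$ satisfies
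\[
h<T_{n}+Q_{n}\leq T_{i}+Q_{i}.
\]
Call a channel \emph{touched} if an update of this phase has involved it. Users on untouched channels did not request just before the phase. They have not requested since, because their levels are unchanged and their targets have not decreased. Each migration of the phase has thus started on a touched channel, so all touched channels have load at most $h$. A user $i$ on such a channel has $\ell_{i}\leq h-Q_{i}<T_{i}$, and does not request an exit. This completes the induction.

Now let user $i$ update in phase $k$. Just before the update, no offloading user heavier than $i$ requests. Just after it, every user of weight at least $Q_{i}$ on the destination channel has level at most $\rmin$, and no level on another channel has increased. So the weights of the updating users are non-increasing within the phase. The level of $i$ can later rise in this phase only when a user of weight at most $Q_{i}$ joins its channel, and it is then still at most $\rmin$. Hence $i$ does not update again in the phase. Phase $k$ thus has at most $k$ updates, and there are at most $N$ phases.
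\end{proof}

This bound is smaller than (\ref{eq:old}) on every integer instance with $T_{max}\geq1$. It also shows that the instances of Theorem \ref{thm:lower} have short paths to equilibrium, which random selection is unlikely to follow.

\section{Related Work}\label{sec:related}

Chen \cite{chen2015} introduced the single-channel offloading game. The multi-channel game, its threshold structure, the quadratic potential and the algorithm studied here are due to Chen \emph{et al.} \cite{chen}. Jo\v{s}ilo and D\'an \cite{josilo} studied access points with different bandwidths, each shared equally among its users. They computed an equilibrium in $O(N^{2}+NM)$ time by adding users one at a time, even when the cloud is congestible. Their users are unweighted, and their order of updates is prescribed. Mavronicolas \emph{et al.} \cite{mavronicolas} studied potentials and equilibria in the wider class of congestion games with player-specific constants. We know of no earlier subquadratic bound in $N$ for the algorithm of \cite{chen}.

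When all thresholds exceed $S$, the game is load balancing on identical machines. For that problem, Even-Dar \emph{et al.} \cite{evendar} showed that moving the heaviest job first takes at most $N$ best responses, and that random selection takes $O(N^{2})$ in expectation for arbitrary weights. They also gave pseudo-polynomial bounds for integer weights. Feldmann \emph{et al.} \cite{feldmann} used the heaviest-first order to turn an assignment into an equilibrium, and Goldberg \cite{goldberg} analyzed randomized local search. Under best responses in that setting the minimum load never decreases, which makes a linear bound for bounded integer weights easy. Theorem \ref{thm:main} obtains such a bound without this monotonicity. Theorem \ref{thm:lower} shows that the weight-independent polynomial bound fails once users have a local option. For unweighted singleton congestion games, Ieong \emph{et al.} \cite{ieong} bounded the length of every improvement sequence by a polynomial. The fact that a balancing transfer cannot raise a sum of convex functions, which underlies Lemma \ref{lem:pot}, is classical in majorization theory \cite{marshall}.

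Slow convergence has been studied in models with richer interactions. Ackermann \emph{et al.} \cite{matching} proved that random responses can take exponential time in matching markets. Ackermann and R\"oglin \cite{ackermann} conjectured super-polynomial time for unweighted player-specific singleton congestion games. Responses can cycle in both models. Exponential lower bounds for all update orders are known for weighted minority processes \cite{papp} and for sparse valued constraint problems \cite{kaznatcheev}, where the interaction graph can be designed. In Theorem \ref{thm:lower}, the game has a potential and users interact only through the load of one channel.

\section{Conclusion}\label{sec:concl}

For bounded integer weights, the distributed offloading algorithm of \cite{chen} with uniform selection reaches a Nash equilibrium in an expected number of slots that is linear in the number of users. This order is optimal. With large weights the same algorithm can take exponential time, whereas a priority rule needs at most $N(N+1)/2$ slots from the all-local profile.

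Two questions remain. The best exponent $c$ in a bound $\mathbb{E}[C]=O(NQ_{max}^{c})$ for integer weights lies between $1/2$ and $2$, and we have not determined it. We also do not know whether, for real weights, random selection reaches an exact equilibrium in expected time polynomial in $N$ and $Q_{max}/Q_{min}$.

\end{document}
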